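# Asymptotic Class Envy-freeness of Round-Robin: Arbitrary Class Sizes, and Thresholds for Equal Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the matching of $m$ items to $n$ agents who are divided into $k$ classes. Utilities are independent, and each agent draws hers from a density on $[0,1]$ that lies between two fixed positive constants. For identical densities, Yokoyama and Igarashi showed that a round-robin algorithm is asymptotically class envy-free under conditions on the surplus of items, the balance of the class sizes, and the number of classes. We prove that $m\ge n$ alone gives a failure probability of $O(k^2/m)$, for all class sizes and for agent-dependent densities. If in addition the smallest class size $s$ is large and $k\le (s+m-n)^{(1-\varepsilon)s}$ for a fixed $\varepsilon>0$, the failure probability is $O(1/s)$. Classes of equal size show that neither the first bound nor the exponent $s$ in the second can be improved. The condition $m\ge n$ cannot be relaxed to $m\ge n-1$.

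## 1 Introduction

When houses or school seats are assigned to individuals, fairness is often judged between demographic groups. Benabbou et al. [3] model this by dividing the agents into classes. A class values a set of items by the best matching of those items to its members, and a matching is *class envy-free* if no class prefers the items of another. Assigning nothing meets this requirement, so one also asks for *non-wastefulness*. The two properties can conflict, which leads to the question of what happens for random utilities.

Yokoyama and Igarashi [19] studied the round-robin algorithm, in which the classes take turns picking an item of largest marginal value. Their main theorem assumes that all utilities have one common density with values in $[\alpha,\beta]$, and that the class sizes $n_1,\dots,n_k$ satisfy

$$m\ge k\max_p(n_p+2),\qquad n=O\big((\min_p n_p)^{5/4}\big),\qquad k>\max\Big(\frac1{2\alpha},\frac{\beta}{\alpha^2}\Big),\qquad k^2=O(n^{1/6}).$$

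It concludes that the output is class envy-free and non-wasteful with probability tending to $1$ as $n\to\infty$. These conditions exclude markets with $m=n$, small minority classes, and, for many densities, the case of two classes. The authors ask what happens without them, and what happens when agents have different distributions.

**Our contributions.** We analyze the same algorithm for $m\ge n$, allowing each agent her own density with values in $[\alpha,\beta]$.

First, the algorithm fails to be class envy-free with probability $O(k^2/m)$, whatever the class sizes are (Theorem 2(a)). Thus the four conditions above can be replaced by $m\ge n$ and $k=o(\sqrt m)$. Within the range of [19], this also improves the failure bound $k^2\tilde O(n^{-1/5})$ given there.

Second, many more classes are possible when no class is very small (Theorem 2(b)). For example, it suffices that every class has at least $(1+\varepsilon)\log n/\log\log n$ agents, whereas [19] requires $\Omega(n^{4/5})$.

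Third, for classes of equal size we locate the number of classes at which the algorithm starts to fail (Theorem 3). This shows that the rate $k^2/m$ and the constant $1$ in the preceding paragraph are optimal. We also give a density for which a single missing item breaks the guarantee (Proposition 5).

The hardest case has few classes and few spare items. A class's own bundle and a rival bundle then fall short of the ideal value by amounts of the same order. Estimating the two amounts separately loses factors depending on $\alpha$ and $\beta$, which is the origin of the lower bound on $k$ in [19]. We instead compare both bundles with one independent random assignment problem, whose value we never compute. The main tool is a correlation inequality (Lemma 8), which says that the items left to a greedy class are not much more likely to be bad than independent items.

### 1.1 Related Work

**Asymptotic fair division.** Dickerson et al. [7] began the study of envy-freeness for random additive utilities. Manurangsi and Suksompong [14] showed that round-robin among $k$ additive agents with PDF-bounded utilities is asymptotically envy-free once each receives a sufficiently large multiple of $\log k/\log\log k$ items. Bai and Gölz [2] extended this to asymmetric agents. Benadè et al. [4] analyzed round-robin for randomly renamed order-consistent valuations, a class that does not contain all assignment valuations. They also noted the birthday obstruction at $m=\Theta(k^2)$, which we use for classes of size one.

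For $k\ge3$ arbitrary randomly renamed valuations with $k\mid m$, Manurangsi [13] proved that an envy-free allocation exists with probability $1-O(k^2/m^{1/180})$. This applies to assignment valuations, but it is an existence result for bundles of size $m/k$. It does not concern round-robin, and such bundles can be wasteful when class sizes differ.

**Random assignment.** Aldous [1] proved the $\pi^2/6$ limit for the random assignment problem. For a $t\times t$ matrix of independent standard exponential costs, the expected optimum is exactly $\sum_{j\le t}j^{-2}$ [12, 15]. We borrow two techniques from this area, both of which also appear in [19]: expansion of the cheap edges [16, 8], and capping the costs to obtain concentration [16, 18].

**Exposing a picking sequence.** Under independent symmetric preferences, the picks of the other participants look uniformly random; see [10, 4]. Our description of the rejected items (Lemma 6) extends the one for additive agents in [14]. Its exponential increments resemble those found in [15].

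## 2 Model

The $n$ agents are partitioned into $k\ge2$ nonempty classes $N_1,\dots,N_k$ of sizes $n_1,\dots,n_k$. The items are $[m]=\{1,\dots,m\}$, and agent $i$ has utility $u_i(j)\in[0,1]$ for item $j$. We put

$$s=\min_p n_p,\qquad n_{\max}=\max_p n_p,\qquad D=s+m-n.$$

We write $S+j$ and $S-j$ for adding and removing an element, and $x_+=\max(x,0)$.

**Definition (Assignment valuation).** For a set $S$ of items, $v_p(S)$ is the largest total utility of a matching between $N_p$ and $S$.

All matchings produced below assign the bundle $B_p$ of class $p$ optimally within the class, so the class has total utility $v_p(B_p)$.

**Definition (Class envy-freeness).** Class $p$ *envies* class $q$ if $v_p(B_p)<v_p(B_q)$, and is *envious* if it envies some class. A matching is *class envy-free* if no class is envious.

**Definition (Non-wastefulness).** An item is *wasted* if adding it would increase the value of some class, although it is either unassigned or removable at no loss to its owner. A matching is *non-wasteful* if it wastes no item.

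**Distributions.** Fix $0<\alpha\le1\le\beta$. Throughout, all utilities are independent, and $u_i(1),\dots,u_i(m)$ have a common distribution $\mathcal D_i$. Each $\mathcal D_i$ is *$(\alpha,\beta)$-PDF-bounded*: it has a density on $[0,1]$ with values in $[\alpha,\beta]$. Implied constants depend only on $\alpha$, $\beta$ and parameters declared fixed.

We work with costs $c_{ij}=1-u_i(j)$, viewing agents as rows and items as columns. Let $F_i$ be the distribution function of $c_{ij}$, and let $H_i=-\log(1-F_i)$. For $x\in[0,1]$,

$$\alpha x\le F_i(x)\le\min(\beta x,H_i(x)),\qquad\text{and}\qquad H_i(x)\le2\beta x\ \text{ if }\beta x\le\tfrac12 .$$

A matrix is *fresh* if its entries are independent, with law $F_i$ in row $i$. An entry is *truncated at $y$* if it is conditioned to exceed $y$. A fresh entry $c$ is turned into such an entry $\tilde c$ by the rule $1-F_i(\tilde c)=(1-F_i(c))(1-F_i(y))$. Here $\tilde c\ge c$, and $\tilde c$ increases with $y$. Since $F_i(\tilde c)-F_i(c)=(1-F_i(c))F_i(y)$,

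$$\frac{\alpha y}{\beta}(1-\beta c)\le\tilde c-c\le\frac{H_i(y)}{\alpha}.\tag{1}$$

**Known results on minimum-cost matchings.** Consider a real matrix with $t$ rows that is *generic*, meaning that distinct matchings have distinct costs. Our random matrices are generic almost surely. For a set $S$ of columns, let $M_r(S)$ be the cheapest matching with $r$ edges in $S$. Let $C_r(S)$ be its cost and $A_r(S)$ its set of columns. Write $C_r^{-i}(S)$ for the minimum cost when row $i$ is forbidden, and define the *threshold*

$$y_i^r(S)=C_r(S)-C^{-i}_{r-1}(S).$$

The following facts are standard. Part (a) is the nesting lemma [6, 17], and the other parts are properties of dual prices in assignment markets (cf. [11]). Appendix A contains a proof.

**Lemma 1.** *Let $1\le r\le\min(t,|S|)$.*

*(a) Every row and column covered by $M_{r-1}(S)$ is covered by $M_r(S)$.*

*(b) If $1\le r'\le r$ and $S'\supseteq S$, then $y_i^{r'}(S')\le y_i^r(S)$.*

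*(c) Let $j\notin S$. If $M_r(S+j)$ uses $(i,j)$, then $c_{ij}<y_i^r(S)$. Conversely, if $c_{ij}<y_i^r(S)$ for some $i$, then $j\in A_r(S+j)$.*

*(d) If $(i',j)\in M_r(S)$, then $y_i^r(S)-c_{ij}\le y_{i'}^r(S)-c_{i'j}$ for every row $i$.*

**Probabilistic tools.** We use the following classical facts.

- *McDiarmid's inequality* [5]. If a function of $t$ independent arguments changes by at most $\lambda$ when one argument changes, it deviates from its mean by more than $x$ with probability at most $2e^{-2x^2/(t\lambda^2)}$.
- *Hoeffding's inequality* [9]. The size of the intersection of a uniform $d$-subset with a fixed set falls below its mean by $x$ or more with probability at most $e^{-2x^2/d}$.
- *Harris's inequality* [5]. An increasing and a decreasing event in independent variables are nonpositively correlated.
- Let $E_1,\dots,E_t$ be independent standard exponentials. Their sum lies in $[t/2,2t]$ except with probability $e^{-\Omega(t)}$, and its $j$-th moment is at most $(2t)^j$ for $j\le t+1$. Moreover, $\sum_{b=a}^tE_b/b$ has the law of the $a$-th largest of them (Rényi's representation).

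## 3 Round-Robin Algorithm

Let $\rho$ be the probability that the output of the round-robin algorithm is not class envy-free. Our main result is the following.

**Theorem 2.** *Suppose that every $\mathcal D_i$ is $(\alpha,\beta)$-PDF-bounded and $m\ge n$. The output of the round-robin algorithm is almost surely non-wasteful, and:*

*(a) $\rho=O(k^2/m)$ for arbitrary class sizes.*

*(b) For every fixed $\varepsilon\in(0,1)$ there is a constant $s_0$ such that $\rho=O(k/m)$, and hence $\rho=O(1/s)$, whenever $s\ge s_0$ and $k\le D^{(1-\varepsilon)s}$.*

The next three statements, proved in Section 4, show in what sense this is best possible.

**Theorem 3.** *Under the assumptions of Theorem 2, consider a sequence of instances in which all classes have the same size $s$. Fix $\varepsilon\in(0,1)$. Then:*

| Class size | $\rho\to0$ if | $\rho\to1$ if |
|---|---|---|
| $s=1$ | $k/\sqrt m\to0$ | $k/\sqrt m\to\infty$ |
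| $s\ge2$ fixed | $k/D^{s-1}\to0$ | $k/D^{s-1}\to\infty$ |
| $s\to\infty$ | $k\le D^{(1-\varepsilon)s}$ | $k\ge D^{(1+\varepsilon)s}$ |

**Corollary 4.** *Under the assumptions of Theorem 2, fix $\varepsilon\in(0,1)$ and let $n\to\infty$. If $s\ge(1+\varepsilon)\log n/\log\log n$, then $\rho\to0$. If $m=n$ and all classes have the same size $s\le(1-\varepsilon)\log n/\log\log n$, then $\rho\to1$.*

**Proposition 5.** *There is a PDF-bounded distribution, common to all agents, such that $\rho\ge1/2$ when $s$ is large, there are $k=\lceil\sqrt s\rceil$ classes of size $s$, and $m=n-1$.*

**Algorithmic description.** We use Algorithm 1 of [19]. In each round the classes $1,\dots,k$ move in order. On its move, class $p$ takes an available item $j$ maximizing $v_p(B_p+j)-v_p(B_p)$, provided this is positive, and rematches its bundle optimally. The algorithm stops when no class takes an item.

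### 3.1 Outline of the Proof

Assume $m\ge n$. Fix a class $p$, put $t=n_p$, and consider its $t\times m$ cost matrix. We ignore null events. Note that $v_p(S)=r-C_r(S)$ for $r=\min(t,|S|)$.

While the class has fewer than $t$ items, every available item has positive marginal value. By Lemma 1(a) and induction, its bundle after $r$ picks is $A_r(S)$, where $S$ is the set of items not held by other classes. This remains true as $S$ shrinks, so after $t$ picks no available item helps the class. Hence every class $q$ picks exactly in rounds $1,\dots,n_q$. At the end no unassigned item helps any class, and every assigned item is needed by its owner. This proves non-wastefulness.

Let $m_r$ be the number of items available at the $r$-th pick of $p$. Let $W$ be the set of items not held by other classes at its last pick, and put $w=|W|=m_t+t-1$. The numbers $m_r$ and $w$ are deterministic. Counting the picks still to come gives

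$$m_t\ge1+m-n+\sum_q(n_q-t)_+,\qquad w\ge\max(D,n_{\max}),\qquad |\{q:n_q>r\}|\le m_r.\tag{2}$$

The bundle after $r$ picks is $A_r:=A_r(W)$. Define

$$g_r=C_r(W)-C_{r-1}(W),\qquad X=C_t(W)=\sum_{r=1}^tg_r,\qquad y_i^r=y_i^r(A_r),\qquad Y_r=\sum_{i\in N_p}H_i(y_i^r),$$

with $y_i^0=0$. Thus $v_p(B_p)=t-X$.

Section 3.2 shows that the items rejected by $p$ have independent costs, truncated at the thresholds $y_i^r$. Section 3.3 compares $W$ with a fresh matrix. Section 3.4 uses this to bound the marginal costs $g_r$. Section 3.5 bounds the probability that $p$ is envious, and Section 3.6 sums over the classes.

### 3.2 Distribution of the Rejected Items

Let $\omega$ be the sequence of all picked items. Let $\mathcal F$ be the $\sigma$-field generated by $\omega$ and the costs of class $p$ for the items in $A_t$.

**Lemma 6.**

*(a) We have $0\le y_i^1\le\dots\le y_i^t$. Also $y_i^r\le g_r$, with equality for at least $t-r+1$ rows, and $C_r(W)\le\sum_iy_i^r\le Y_r/\alpha$.*

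*(b) Given $\mathcal F$, the entries $c_{ij}$ with $i\in N_p$ and $j\notin A_t$ are independent. If $j$ was available at exactly $r$ picks of $p$, then $c_{ij}$ is truncated at $y_i^r$.*

*(c) $Y_r=\sum_{\ell\le r}E_\ell/m_\ell$, where $E_1,\dots,E_t$ are independent standard exponentials.*

*(d) The $k$ events "class $q$ is envious" are independent.*

*Proof.* For a fixed sequence $\omega_0$, let $\mathcal P_q(\omega_0)$ be the event that each item given to $q$ in $\omega_0$ is its greedy choice after the preceding picks of $\omega_0$. This event involves only the rows of class $q$, and $\{\omega=\omega_0\}=\bigcap_q\mathcal P_q(\omega_0)$. So the matrices of the classes are independent given $\omega$. By relabeling items, the conditional probability that $q$ is envious does not depend on $\omega_0$. This proves (d).

Likewise $\Pr[\mathcal P_q(\omega_0)]$ does not depend on $\omega_0$. Therefore the joint law of $\omega$ and the matrix of $p$ is unchanged if the other classes pick uniformly at random among the available items. We adopt this description.

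Let $Q_r$ be the set of columns $x\in\mathbb R^t$ that would lose to each of the first $r$ picks of $p$:

$$Q_r=\{x: C_\ell(A_{\ell-1}+x)>C_\ell(A_\ell)\text{ for all }\ell\le r\}.$$

For Lebesgue-almost every $x$, the matrix $A_r+x$ is generic. By Lemma 1(a), $r$ greedy steps on it produce its optimal set of $r$ columns. Hence $x\in Q_r$ exactly when that set omits $x$. By Lemma 1(c), up to a null set,

$$Q_r=\{x:x_i>y_i^r\text{ for all }i\}\qquad(r\ge1).\tag{3}$$

The sets $Q_r$ decrease and $y_i^1=g_1\ge0$, which gives the first claim of (a). Next, $C_{r-1}^{-i}(A_r)\ge C_{r-1}(W)$, with equality if $M_{r-1}(W)$ misses $i$. This gives the second claim; in particular $y_i^r\le g_r\le1$. Deleting an edge $(i,j)$ from $M_r(W)$ shows that $c_{ij}\le y_i^r$, which gives the third.

Once the columns of $A_t$ are fixed, $\mathcal P_p(\omega)$ restricts each other column separately, to $Q_r$ for the $r$ specified in (b). So (3) proves (b).

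For (c), let $\nu$ be the law of a fresh column, so that $\nu(Q_r)=e^{-Y_r}$. Condition on the picks preceding the $r$-th pick of $p$ and on the columns of $A_{r-1}$. As in (b), the $m_r$ available columns are independent with law $\nu(\cdot\mid Q_{r-1})$. The score $C_r(A_{r-1}+x)$ has no atoms under this law, and $\nu(Q_r)/\nu(Q_{r-1})$ is its survival function at the least of the $m_r$ scores. This ratio is therefore the maximum of $m_r$ independent uniform variables, whatever the past. Taking logarithms proves (c). ∎

In particular, $\mathbb E[Y_t^j]\le(2t/m_t)^j$ for $j\le t+1$. Call an item *early* if it is taken before the last pick of $p$. Each rival bundle has at most $t$ early items, and its other items lie in $W$.

**Lemma 7.** *Let $q\ne p$. If $n_q<t$, then $p$ can envy $q$ only when $X>1$. If $n_q\ge t$, then*

$$\Pr[p\text{ envies }q\mid\mathcal F]\le t\,(en_q/t)^{t-1}(\beta X)^t.\tag{4}$$

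*In both cases, with $K_0=8e\beta/\alpha$,*

$$\Pr[p\text{ envies }q]\le K_0^t\max(n_q,t)^{t-1}/m_t^t.\tag{5}$$

*Proof.* The first claim follows from $v_p(B_q)\le n_q$. If $n_q\ge t$, envy requires a $t$-edge matching in $B_q$ of cost below $X=C_t(W)$. Such a matching must use an early item, so there are at most $t\binom{n_q-1}{t-1}t!$ candidates. By Lemma 6(b), the cost of each stochastically dominates a sum of $t$ fresh entries. It is therefore below $X$ with conditional probability at most $(\beta X)^t/t!$. Since $(t-1)!\ge(t/e)^{t-1}$, we obtain (4).

Finally, $\mathbb E[X^t]\le(2t/(\alpha m_t))^t$ and $t^2\le4^t$. This gives (5), using Markov's inequality when $n_q<t$. ∎

### 3.3 Comparison with a Fresh Matrix

**Lemma 8.** *Let $1\le h\le w$, and let $\mathcal B$ be a measurable set of $t\times h$ matrices that is closed under permuting columns and under increasing entries. Let $c|_T$ be the matrix of class $p$ on a uniformly random $h$-subset $T$ of $W$, and let $U$ be a fresh $t\times h$ matrix. Then*

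$$\Pr[c|_T\in\mathcal B]\le e^{\pi\sqrt t}\Pr[U\in\mathcal B].$$

*If $h\le w/2$, the factor $e^{\pi\sqrt t}$ can be replaced by $et$.*

*Proof.* By symmetry, we may condition on the other classes taking the items $m,m-1,\dots,w+1$ in this order before the last pick of $p$, and take $T=[h]$. Let $r(\ell)\le t-1$ be the number of items that $p$ holds when item $\ell$ is taken. The matrix is then a fresh matrix conditioned on $\mathcal E_w$, where

$$\mathcal E_\ell=\{\ell'\notin A_{r(\ell')}([\ell'])\text{ for all }\ell'\text{ with }\ell<\ell'\le m\}.$$

Let $\Pr_\ell$ be the fresh law conditioned on $\mathcal E_\ell$. It is invariant under permutations of the columns $[\ell]$. Write $\mathcal B(T')$ for the event $c|_{T'}\in\mathcal B$, and put $f_\ell=\Pr_\ell[\mathcal B(T)]$. We must compare $f_w$ with $f_m$.

Fix $\ell$ with $w<\ell\le m$, and put $r=r(\ell)$ and $A=A_r([\ell])$. We show that

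$$f_{\ell-1}\le f_\ell\Big(1+\frac{rh}{(\ell-1)(\ell-h)(\ell-r)}\Big).\tag{6}$$

This is trivial for $r=0$, so let $r\ge1$. Note that $r\le\ell-2$.

*Exchanging two columns.* For distinct $a,b\in[\ell]$, let $\mathcal S_{ab}$ be the event that $a\in A$, $b\notin A$, and $b\notin A_r([\ell]-a)$. We claim that for $a\in T$ and $b\in[\ell]\setminus T$,

$$\Pr\nolimits_\ell[\mathcal S_{ab}\cap\mathcal B(T)]\le\Pr\nolimits_\ell[\mathcal S_{ab}\cap\mathcal B(T-a+b)]=\Pr\nolimits_\ell[\mathcal S_{ba}\cap\mathcal B(T)].\tag{7}$$

The equality follows by swapping the labels $a$ and $b$.

For the inequality, start from the fresh law and reveal all columns except $a$ and $b$. Put $S_0=[\ell]-a-b$. Call an entry in row $i$ of column $a$ or $b$ *idle* if it exceeds $y_i^r(S_0)$. Reveal which entries are idle, and the values of those that are not.

By Lemma 1(b,c), no matching $M_{r'}(S)$ with $r'\le r$ and $S\supseteq S_0$ uses an idle entry. The revealed data therefore determine all these matchings. Since $r(\ell')\le r$ for $\ell'>\ell$, they determine whether $\mathcal E_\ell$ and $\mathcal S_{ab}$ occur. Given the data, the idle entries are independent and truncated at $y_i^r(S_0)$.

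On $\mathcal S_{ab}$, every entry of $b$ is idle, by Lemma 1(c). So in each row, the entry of $a$ either has the same conditional law as that of $b$ or is certainly smaller. Column $b$ thus stochastically dominates column $a$, which proves (7).

*Summing over pairs.* Let $x=|A\cap T|$. For $a\in A$, Lemma 1(b,c) gives $A-a\subseteq A_r([\ell]-a)$, so the latter set has exactly one column outside $A$. Among the pairs $a\in T$, $b\in[\ell]\setminus T$, the event $\mathcal S_{ab}$ therefore holds for at least $x(\ell-h-r+x-1)$ pairs. The event $\mathcal S_{ba}$ holds for at most $(r-x)(h-x)$ pairs. The difference of these two expressions is $x(\ell-1)-rh$. Summing (7) gives

$$\mathbb E_\ell\big[x\,\mathbf 1_{\mathcal B(T)}\big]\le\frac{rh}{\ell-1}f_\ell.$$

Now $\mathcal E_{\ell-1}=\mathcal E_\ell\cap\{\ell\notin A\}$ and $\Pr_\ell[\ell\notin A]=(\ell-r)/\ell$. By symmetry among the columns of $[\ell]\setminus T$,

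$$f_{\ell-1}=\frac{\ell}{\ell-r}\,\mathbb E_\ell\Big[\frac{\ell-h-r+x}{\ell-h}\,\mathbf 1_{\mathcal B(T)}\Big].$$

Since $\ell(\ell-h-r)=(\ell-h)(\ell-r)-rh$, the last two displays give (6).

*Multiplying the factors.* Write $\ell=w+j$. We have $\ell-r\ge j$, $\ell-h\ge j$ and $h\le\ell-1$. So the factor in (6) is at most $1+t/j^2$, and

$$\prod_{j\ge1}\Big(1+\frac t{j^2}\Big)=\frac{\sinh(\pi\sqrt t)}{\pi\sqrt t}\le e^{\pi\sqrt t}.$$

If $h\le w/2$, we use $h\le\ell-h$ and $\ell-1\ge j+t-1$ instead. The factor is then at most $\exp\big(\frac1j-\frac1{j+t-1}\big)$, and the product is at most $et$. ∎

### 3.4 No Large Marginal Costs

**Lemma 9.** *For fixed $\sigma\in(0,1/2]$ there is a constant $K_1$ such that the event*

$$\mathcal G=\Big\{g_{t-a+1}\le\frac{K_1}{w}\Big(\frac ta\Big)^{\sigma}\text{ for all }a\in[t]\Big\}$$

*fails with probability $O(t^2e^{-t^\sigma})$.*

*Proof.* We may assume that $t$ is large. For $1\le z\le t$ put $\phi(z)=(t/z)^\sigma$. Then $\log(et/z)\le\phi(z)/\sigma$ and $z\phi(z)\ge t^\sigma$.

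*The average threshold.* We have $m_{t-a+1}\ge m_t+a-1\ge wa/t$. By Lemma 6(c) and Rényi's representation, $(w/t)Y_{t-a+1}$ is stochastically at most the $a$-th largest of $t$ standard exponentials. The latter exceeds $(1+1/\sigma)\phi(a)$ with probability at most $\binom ta e^{-a(1+1/\sigma)\phi(a)}\le e^{-t^\sigma}$. So, except with probability $te^{-t^\sigma}$,

$$Y_{t-a+1}\le(1+1/\sigma)\,t\phi(a)/w\qquad\text{for all }a\in[t].\tag{8}$$

*Expansion.* Put $\theta_z=10(1+3/\sigma)\phi(z)/(\alpha w)$, which is at most $1$. Call a column *cheap* for a set $Z$ of $z$ rows if it has an entry at most $\theta_z$ in a row of $Z$. Say that a matrix *expands* if every set of $z\le t/8$ rows has at least $2z$ cheap columns.

Consider a fresh matrix whose columns form $\lfloor t/2\rfloor$ blocks of size $\lfloor w/t\rfloor$. If $Z$ violates expansion, then all its cheap columns lie in some $2z$ blocks. At least $w/10$ columns lie outside these blocks. The probability of a violation of size $z$ is thus at most

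$$(et/z)^{3z}e^{-\alpha\theta_zzw/10}\le e^{-z\phi(z)}\le e^{-t^\sigma}.$$

This matrix has at most $w/2$ columns, and failure to expand is preserved when entries increase. By Lemma 8, except with probability $et^2e^{-t^\sigma}$, some subset of $W$ expands, and hence so does $W$.

*From the average to the maximum.* Assume that (8) holds and $W$ expands. Let $r=t-a+1$, and sort the thresholds $y_i^r$ as $y_{(1)}\ge\dots\ge y_{(t)}$. By Lemma 6(a), $y_{(a)}=g_r$.

For $z\le t/8$, let $Z$ consist of the $z$ rows with the largest thresholds. If a column of $W\setminus A_r$ is cheap for $Z$, then $y_{(z)}\le\theta_z$ by Lemma 1(c). Otherwise $M_r(W)$ matches $2z$ cheap columns to $2z$ distinct rows. Each of these rows has threshold at least $y_{(z)}-\theta_z$ by Lemma 1(d). In both cases,

$$y_{(z)}\le y_{(2z)}+\theta_z.$$

Start at $z=a$ and double $z$ until $z>t/8$. At that point $y_{(z)}\le8Y_r/(\alpha t)$. Therefore

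$$g_r\le\frac{\theta_a}{1-2^{-\sigma}}+\frac{8Y_r}{\alpha t}=O(\phi(a)/w).\qquad∎$$

### 3.5 Bounds on the Probability of Envy

We first show that truncating a block of entries raises the optimal cost of a $t\times w$ matrix by order $t/w$.

**Lemma 10.** *Fix $\delta\in(0,1/4)$, and put $d=\lfloor\delta t\rfloor$, $\eta=\delta^2/(8\beta)$ and $\kappa=\alpha\eta\delta^2/(16\beta)$. Let $U$ be a fresh $t\times w$ matrix, $Z$ a set of $d$ rows, and $J$ a set of at least $w-t+d$ columns. Obtain $\tilde U$ by truncating the entries of $Z\times J$ at $\eta/w$, using the coupling in (1). For large $t$, with probability $1-e^{-\Omega(t)}$,*

$$C_t(\tilde U)\ge(1-1/w)\,C_t(U)+4\kappa t/w.$$

*Proof.* Let $R$ count the edges of the optimal $t$-edge matching that lie in $Z\times J$. For a fresh matrix, the columns matched to $Z$ form a uniform $d$-subset. Since $|J|\ge wd/t$, Hoeffding's inequality shows that $R<d^2/(2t)$ has probability at most $e^{-d^3/(2t^2)}$.

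The law of $\tilde U$ is the fresh law conditioned on an event of probability at least $e^{-2\beta\eta d}$. So for $\tilde U$, the probability that $R<d^2/(2t)$ is at most

$$\exp\Big(d\Big(\frac{\delta^2}4-\frac{d^2}{2t^2}\Big)\Big)=e^{-\Omega(t)}.$$

Otherwise $R\ge\delta^2t/4$. Let $\gamma\ge C_t(U)$ be the cost in $U$ of the optimal matching of $\tilde U$. By (1),

$$C_t(\tilde U)\ge\gamma+\frac{\alpha\eta}{\beta w}(R-\beta\gamma)\ge\Big(1-\frac1w\Big)\gamma+\frac{4\kappa t}w.\qquad∎$$

**Lemma 11.** *For every fixed $\varepsilon\in(0,1)$ there is a constant $t_0$ such that, if $t\ge t_0$ and $k\le w^{(1-\varepsilon)t}$, then*

$$\Pr[p\text{ is envious}]=O\Big(\frac{n_{\max}}{t\,w^2}\Big).$$

In the proof, $t$ is sufficiently large and we use Lemma 9 with $\sigma=\varepsilon/2$. The event $\mathcal G$ and the variables $E_r$ are $\mathcal F$-measurable. Since $n_{\max}\ge t$, an error of $O(w^{-2})$ is acceptable.

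#### 3.5.1 Proof of Lemma 11 when $w\ge t^{5/\varepsilon}$

Here $m_t\ge w/2$. By (5), the classes with $n_q\le2t$ together contribute at most

$$k(4K_0t/w)^t\le(4K_0w^{-4\varepsilon/5})^t\le w^{-2}.$$

By (2), the classes with $n_q>2t$ have total size at most $2w$. So it suffices to show that each of them is envied with probability $O(n_q^2/(tw^3))$. If $n_q\le w/(4K_0)$, then (5) gives the bound $O(2^{-t}n_q^2/w^3)$. For the remaining classes, a bound of $O(1/(tw))$ suffices, and we now prove it.

For $i\in N_p$ put $\zeta_i=\min_{j\in B_q}c_{ij}-y_i^t$. We have $v_p(B_q)\le t-\sum_i\min_{j\in B_q}c_{ij}$ and $X\le\sum_iy_i^t$. Hence envy implies $\sum_i\zeta_i<0$.

Given $\mathcal F$, the $\zeta_i$ are independent. Only an early item can make $\zeta_i$ negative, so $\sum_i\Pr[\zeta_i<0\mid\mathcal F]\le tY_t$. Thus two or more of the $\zeta_i$ are negative with probability at most

$$\mathbb E[(tY_t)^2]=O(t^4/w^2)=O(1/(tw)).$$

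If exactly one is negative, then it is at least $-g_t$. Envy then requires the other $t-1$ to be nonnegative with sum below $g_t$. On $\mathcal G$, each entry of $B_q$ has conditional density at most $\beta/(1-\beta g_t)\le2\beta$. So each $\zeta_i$ has density at most $2\beta w$, and the requirement has conditional probability at most

$$\frac{(2\beta wg_t)^{t-1}}{(t-1)!}\le\frac{(2\beta K_1t^\sigma)^{t-1}}{(t-1)!}\le e^{-t}.$$

By the Cauchy–Schwarz inequality, this case contributes at most

$$\mathbb E\big[tY_t(e^{-t}+\mathbf 1_{\mathcal G^c})\big]=O(t^2/w)\big(e^{-t}+\Pr[\mathcal G^c]^{1/2}\big)=O(1/(tw)).\qquad∎$$

#### 3.5.2 Proof of Lemma 11 when $w<t^{5/\varepsilon}$

Call a probability *negligible* if it is $O(t^{-c})$ for every constant $c$. It suffices to show that $p$ is envious with negligible probability. Union bounds over polynomially many events in $w$ preserve negligibility.

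Except with negligible probability, $\mathcal G$ holds and $\sum_rE_r\le2t$. Lemmas 6 and 9 then give

$$X\le2K_1,\qquad X\le\frac{2t}{\alpha m_{t-a}}+\frac{2K_1t^\sigma a^{1-\sigma}}{w}\quad(1\le a<t).\tag{9}$$

Fix $\delta\in(0,1/4)$ with $2\delta/\alpha+2K_1\sqrt{2\delta}\le1/(2e\beta)$, and take $d,\eta,\kappa$ as in Lemma 10.

**Case 1: $m_{t-2d}\ge w/\delta$.** By (9) with $a=2d$, we have $X\le t/(2e\beta w)<1$. So no class smaller than $t$ is envied. By (4) and $n_q\le w$, each other class is envied with conditional probability at most $t2^{-t}$. If at most $tw$ classes have size at least $t$, we are done.

Otherwise $m_{t-1}>tw$ by (2), and (9) with $a=1$ gives $X=O(w^{\sigma-1})$. The classes with $t\le n_q\le2t$ then contribute at most

$$kt(2e\beta X)^t\le t\big(O(w^{-\varepsilon/2})\big)^t.$$

By (2), at most $w$ classes are larger, and they contribute at most $wt2^{-t}$. Both amounts are negligible.

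**Case 2: $m_{t-2d}<w/\delta$.** Since $X\le2K_1<2d$, no class with $n_q\le t-2d$ is envied. By (2), fewer than $w/\delta$ classes remain, so it suffices to treat one class $q$.

Choose a constant $\Lambda>0$ with $\int_0^1(K_1x^{-\sigma}-\Lambda)_+\,dx\le\kappa$, and put $\lambda=\Lambda/w$. For a $t\times w$ matrix, let $\hat C$ be the minimum cost of a $t$-edge matching after every entry is capped at $\lambda$. Let $U$ be fresh and put $\mu=\mathbb E[\hat C(U)]\le\Lambda t/w$. McDiarmid's inequality, applied to the rows, gives

$$\Pr\big[|\hat C(U)-\mu|>\kappa t/w\big]\le2e^{-2\kappa^2t/\Lambda^2}.\tag{10}$$

We show that $\mu+2\kappa t/w$ separates the costs of the two bundles.

*The bundle of $p$.* The function $\hat C$ is nondecreasing in the entries and symmetric in the columns. By (10) and Lemma 8 with $h=w$, we have $\hat C(W)\le\mu+\kappa t/w$ except with probability $e^{\pi\sqrt t-\Omega(t)}$. Moreover,

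$$\hat C(W)\ge\min_{0\le r\le t}\big(C_r(W)+(t-r)\lambda\big)\ge\sum_r\min(g_r,\lambda).$$

On $\mathcal G$, the choice of $\Lambda$ gives $\sum_r(g_r-\lambda)_+\le\kappa t/w$. Hence, except with negligible probability,

$$X\le\mu+2\kappa t/w.\tag{11}$$

*The bundle of $q$.* Each of the $d$ indices $r$ with $t-2d<r\le t-d$ has $m_r<w/\delta$. By Lemma 6(c), except with negligible probability,

$$Y_{t-d}\ge\frac{d\delta}{2w}>\frac{2\beta\eta t}{w}.$$

This forces $g_{t-d}\ge\eta/w$, since otherwise every term of $Y_{t-d}$ would be at most $2\beta\eta/w$. By Lemma 6(a), there is then an $\mathcal F$-measurable set $Z$ of $d$ rows with $y_i^{t-d}\ge\eta/w$.

Pad $B_q$ to $w$ columns with columns whose costs all equal $1$. The optimal cost of the padded matrix is $t-v_p(B_q)$. At most $t-d$ items of $B_q$ were taken before the $(t-d)$-th pick of $p$; let $J$ consist of all the other columns. By Lemma 6(b), given $\mathcal F$, the padded matrix stochastically dominates the matrix $\tilde U$ of Lemma 10. Using $C_t(U)\ge\hat C(U)$ and (10), we obtain, except with negligible probability,

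$$t-v_p(B_q)\ge\Big(1-\frac1w\Big)\Big(\mu-\frac{\kappa t}w\Big)+\frac{4\kappa t}w>\mu+\frac{2\kappa t}w.$$

The last step uses $\mu/w\le\Lambda t/w^2<\kappa t/w$. Together with (11), this gives $v_p(B_q)<t-X$. ∎

### 3.6 Summing over the Classes

*Proof of Theorem 2.* Non-wastefulness was shown in Section 3.1. Let $w_p$ denote the value of $w$ for class $p$. The numbers of items available at the last picks of different classes are distinct positive integers. Each $w_p$ is at least the corresponding number, and at least $n_{\max}$. Hence

$$\sum_p\frac{n_{\max}}{w_p^2}\le\sum_{j\ge1}\frac{n_{\max}}{\max(j,n_{\max})^2}\le2.$$

If $n_p\le m/(2k)$, then at least $m/2$ items are available at the last pick of $p$, so $w_p\ge m/2$. Treating these classes separately from the others, we obtain

$$\sum_p\frac{n_{\max}}{n_pw_p^2}\le k\cdot\frac4m+\frac{2k}m\cdot2=\frac{8k}m.\tag{12}$$

For (b), take $s_0=t_0$. By (2), every class satisfies $k\le D^{(1-\varepsilon)s}\le w_p^{(1-\varepsilon)n_p}$. Lemma 11 and (12) give $\rho=O(k/m)$, and $k/m\le1/s$.

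For (a), take $t_0\ge2$ from Lemma 11 with $\varepsilon=1/2$. We may assume $m\ge2t_0k^2$, since otherwise the claim is trivial. Every class has $w_p\ge m/2$ or $w_p\ge n_p>m/(2k)$, so $w_p\ge k$. Thus Lemma 11 applies to all classes with $n_p\ge t_0$, and by (12) they contribute $O(k/m)$.

A class of size $t<t_0$ has $m_t\ge m/2$. By (5), it envies any given class with probability at most $(2K_0)^{t_0}/m$. These classes contribute $O(k^2/m)$. ∎

## 4 Tightness of the Conditions

**Lemma 12.** *Suppose that $m\ge n$ and all classes have size $t\ge2$, so that class $p$ has $w=D+k-p$. For every $x\in(0,1]$,*

$$\Pr[p\text{ is envious}]\ge\Big(1-\beta wx-\frac{2t^2}{\alpha kx}\Big)\Big(1-e^{-(p-1)(\alpha x/15)^t}\Big).$$

*Proof.* We first show that $\Pr[X\le x]\le\beta wx$. As in the proof of Lemma 8, take $W=[w]$ and a fresh matrix conditioned on $\mathcal E_w$. Partition $\mathcal E_w$ into events $\mathcal U_i$ according to the row $i$ missed by $M_{t-1}([w])$.

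On $\mathcal U_i$, each matching $M_{r(\ell)}([\ell])$ equals $M_{r(\ell)}([w])$, so it misses $i$ by Lemma 1(a). Increasing entries of row $i$ changes none of these matchings, nor $M_{t-1}([w])$. Hence $\mathcal U_i$ is increasing in row $i$. On the other hand, $X\le x$ implies the decreasing event $\min_{j\le w}c_{ij}\le x$, whose fresh probability is at most $\beta wx$. Harris's inequality, with the other rows fixed, and summation over $i$ give the bound.

Next, $m_r\ge k$ for $r<t$, so $\mathbb E[Y_{t-1}]\le t/k$. By Markov's inequality, all $y_i^{t-1}$ are at most $x/(2t)$ except with probability $2t^2/(\alpha kx)$.

Condition on $\mathcal F$, and suppose that this bound holds and $X>x$. All items of a class $q<p$ are early. By Lemma 6(b), their entries are independently at most $x/t$, each with probability at least $\xi=\alpha x/(2t)$. A random $t\times t$ bipartite graph with edge probability $\xi$ consists of exactly a perfect matching with probability at least

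$$t!\,\xi^t(1-\xi)^{t^2}\ge(t\xi/e)^te^{-t}\ge(\alpha x/15)^t.$$

So the $p-1$ events $C_t(B_q)\le x$ are conditionally independent, and each has at least this probability. Each of them implies envy. ∎

*Proof of Theorem 3.* For $s=1$, the output is class envy-free exactly when the agents' favorite items are distinct. Thus $1-\rho=\prod_{j<k}(1-j/m)$. This gives the first row, and also $\rho=\Theta(\min(1,k^2/m))$.

Let $s\ge2$ be fixed. Summing (5) over all pairs of classes gives

$$\rho=O\Big(k\sum_{j>m-n}j^{-s}\Big)=O(k/D^{s-1}).$$

Conversely, suppose $k/D^{s-1}\to\infty$. Choose integers $\ell\ge D$ with $\ell\to\infty$ and $k/\ell^{s-1}\to\infty$. Eventually each of the last $\ell$ classes has $w\le2\ell$ and $p-1\ge k/2$. By Lemma 12 with $x=1/(8\beta\ell)$, each is envious with probability $\Omega(\min(1,k/\ell^s))$. The sum of these probabilities tends to infinity, so $\rho\to1$ by Lemma 6(d).

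For $s\to\infty$, the first claim is Theorem 2(b). For the second, apply Lemma 12 with $p=k$ and $x=D^{-1-\varepsilon/2}$. Since $D\ge s\to\infty$, the first factor tends to $1$. So does the second, because $(k-1)(\alpha x/15)^s\ge\frac12(\alpha D^{\varepsilon/2}/15)^s\to\infty$. ∎

*Proof of Corollary 4.* In the first case, $s\log D\ge s\log s\ge(1+\varepsilon/2)\log k$ for large $n$, so Theorem 2(b) applies with a smaller $\varepsilon$. In the second, $D=s$ and $D^{(1+\varepsilon)s}\le n^{1-\varepsilon^2}\le k$ for large $n$. Every subsequence has a further subsequence along which $s$ is constant or tends to infinity. Along it, Theorem 3 gives $\rho\to1$. ∎

*Proof of Proposition 5.* Let each cost be exponential with rate $4$, conditioned to lie in $[0,1]$. This law is PDF-bounded and stochastically smaller than the unconditioned one. By the exact formula of [12, 15] quoted in Section 1.1, a fresh $s\times s$ matrix has expected optimal cost below $\pi^2/24$.

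Class $k$ makes only $s-1$ picks, with $m_r=k(s-r)$. The proof of Lemma 6 applies to these picks unchanged. In particular, the costs of class $k$ for $B_1$ are conditionally independent and truncated at levels at most $y_i^{s-1}$. By (1), for large $s$,

$$\mathbb E[C_s(B_1)]\le\frac{\pi^2}{24}+\frac{\mathbb E[Y_{s-1}]}\alpha\le\frac{\pi^2}{24}+\frac{1+\log s}{\alpha k}<\frac12.$$

So $C_s(B_1)<1$ with probability at least $1/2$, and then $v_k(B_1)>s-1\ge v_k(B_k)$. ∎

## 5 Conclusion

For independent PDF-bounded utilities with $m\ge n$ and $k=o(\sqrt m)$, round-robin is asymptotically class envy-free without spare items, balanced classes, or identically distributed agents. For equal classes, Theorem 3 determines how many classes it can serve, up to a constant factor for fixed $s$ and to first order in the exponent as $s\to\infty$.

The lower bounds concern this algorithm, and other algorithms may succeed beyond them. We have not characterized the instances with $m<n$ on which round-robin succeeds. Finally, the proof of Lemma 8 does not use the bounds $\alpha$ and $\beta$, so it may help with densities that vanish or are unbounded near the top of their support.

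## A Omitted Material From Section 2

*Proof of Lemma 1.* We use the following splitting fact. Let $G$ be a bipartite multigraph with $b$ edges and maximum degree at most $2$. Mark at most one row and, if $b$ is odd, at most one column, where marked vertices have degree at most $1$. Then $G$ splits into matchings $L$ and $L'$ of sizes $\lceil b/2\rceil$ and $\lfloor b/2\rfloor$ such that $L'$ misses the marked vertices.

Indeed, the components of $G$ are paths and even cycles, and we assign the edges of each alternately to $L$ and $L'$. If there are $z$ paths of odd length, we need exactly $\lceil z/2\rceil$ of them to have their end edges in $L$. Put the edges at marked vertices in $L$. This is consistent, since a path from a row to a column has odd length. It fixes at most $\lceil z/2\rceil$ odd paths, because two are fixed only if $z$ is odd and at least $3$. The remaining paths can be assigned as required.

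(a) Suppose that a vertex is covered by $M_{r-1}(S)$ but not by $M_r(S)$. Mark it and split the union of these matchings, counted with multiplicity. The total cost is unchanged, so both new matchings are optimal. But $L'\ne M_{r-1}(S)$, contradicting genericity.

(b) For $r\ge2$, split the union of the matchings attaining $C_r(S)$ and $C_{r-2}^{-i}(S)$, with $i$ marked. This gives

$$C_{r-1}(S)+C_{r-1}^{-i}(S)\le C_r(S)+C_{r-2}^{-i}(S),$$

that is, $y_i^{r-1}(S)\le y_i^r(S)$. For $r\ge1$ and $j\notin S$, split the union of the matchings attaining $C_r(S)$ and $C_{r-1}^{-i}(S+j)$, with $i$ and $j$ marked. This gives

$$C_r(S+j)+C_{r-1}^{-i}(S)\le C_r(S)+C_{r-1}^{-i}(S+j),$$

that is, $y_i^r(S+j)\le y_i^r(S)$. Iterating proves (b).

(c) The cheapest $r$-edge matching in $S+j$ that uses $(i,j)$ costs $c_{ij}+C_{r-1}^{-i}(S)$. The cheapest one that avoids $j$ costs $C_r(S)$. Comparing these gives both claims.

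(d) We may assume $i\ne i'$. Take the union of $M_r(S)-(i',j)$, the edge $(i,j)$, and the matching attaining $C_{r-1}^{-i}(S)$. It has $2r-1$ edges and maximum degree at most $2$, and $i'$ has degree at most $1$. Splitting with $i'$ marked gives

$$C_r(S)+C_{r-1}^{-i'}(S)\le C_r(S)-c_{i'j}+c_{ij}+C_{r-1}^{-i}(S),$$

which rearranges to (d). ∎
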